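# Square-root acceleration of the self-adaptive CQ algorithm under a large singular-value gap, with applications to least-squares training

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the self-adaptive CQ iteration with a constant relaxation factor $\rho$ and no constraint in the domain. We assume that one singular value of the operator exceeds the others by a factor $K$, that the constraint in this direction is an equation, and that the initial residual in this direction has a density. For $0<\rho<1$ we prove that, as $K\to\infty$, the deterministic iteration takes long steps according to a Poisson process and converges to an explicit jump process on the time scale $K$, rather than $K^2$. For consistent linear systems with condition number $\kappa$, letting $K\to\infty$ and then $\varepsilon\to0$, the number of iterations needed for accuracy $\varepsilon$ is asymptotic in probability to $\sqrt\kappa\log(1/\varepsilon)/(2-2\sqrt{1-\rho})$. The constant tends to that of the Chebyshev method as $\rho\uparrow1$. For inconsistent systems, in the same limit, the excess residual first reaches $\varepsilon$ after order $K\log^2(1/\varepsilon)$ iterations. The threshold is sharp: for $1\le\rho<2$, order $\kappa$ iterations are necessary in the first case, and the least-squares value is never approached in the second.

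**Keywords:** split feasibility; self-adaptive step size; Polyak step size; Mann iteration; Boole map; acceleration

**Mathematics Subject Classification:** 65K15, 90C25, 65F10, 37A50

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty, closed and convex, and let $A:H_1\to H_2$ be bounded and linear. Given operators $f$ and $g$, the split variational inequality problem [1] asks for a solution of $VI(C,f)$ whose image under $A$ solves $VI(Q,g)$. For $f=g=0$ it is the split feasibility problem [2]:
$$\text{find } x\in C\ \text{ with }\ Ax\in Q. \tag{1.1}$$

Byrne [3] solved (1.1) by the CQ algorithm
$$x_{n+1}=P_C\big(x_n-\tau_nA^*(I-P_Q)Ax_n\big). \tag{1.2}$$
López et al. [4] removed the need to know $\|A\|$ by taking
$$\tau_n=\rho\,\frac{\|(I-P_Q)Ax_n\|^2}{\|A^*(I-P_Q)Ax_n\|^2},\qquad 0<\rho<2. \tag{1.3}$$
For $\rho=1/2$ this is Polyak's step [5] for $\frac12\operatorname{dist}(Ax,Q)^2$ with target value zero.

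Following Cholamjiak et al. [6], Madu, Iyiola and Wade [7] combined this step with Mann averaging:
$$y_n=(1-\beta_n)x_n+\beta_n\omega_n,\quad x_{n+1}=G\big(y_n-\tau_nA^*(I-T)Ay_n\big),\quad \omega_{n+1}=(1-\beta_n)\omega_n+\beta_nx_n, \tag{1.4}$$
where $G=P_C(I-\lambda f)$ and $T=P_Q(I-\lambda g)$. Their theorems concern weak convergence on solvable problems, and their evidence of speed is numerical. Three features of their work led to the present one.

1. Their random test matrices have positive entries, and such matrices typically have one dominant singular value.
2. Their main application, the training of an extreme learning machine, is a least-squares problem that is usually inconsistent.
3. When $G=I$ and $\beta_n=1/2$, the averaging in (1.4) simply halves the step. It therefore moves every admissible $\rho$ into $(0,1)$.

For linear equations, (1.2)–(1.3) has the same residual recursion as relaxed steepest descent. Akaike [8] explained the slow zigzag at $\rho=1$. Stein [9] had already observed in 1952 that slightly shortened steps can be much faster. Pronzato, Wynn and Zhigljavsky [10], Haycroft et al. [11], and van den Doel and Ascher [12] related this effect to chaos and studied the improved rates numerically; see also [13, 14]. Rates of Chebyshev type have been proved for steps that are prescribed to follow an arcsine law [15–17]. For Polyak's step itself, the unaccelerated worst-case rate is tight, although the worst trajectories are unstable [18].

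When the optimal value is underestimated, as it is by (1.3) on an inconsistent problem, the classical guarantee only reaches a neighbourhood of the optimum [5], and cycles can occur [19]. Projection methods for inconsistent problems are surveyed in [20]. We know of no proof that (1.3) with a constant $\rho$ accelerates.

**Question:** Does a constant under-relaxation of the self-adaptive step change the order of the iteration count, and can the resulting method approach the exact optimum of an inconsistent least-squares problem?

We answer both parts affirmatively, with high probability, when $C=H_1$ and the problem has a large gap $K$ in the sense of Definition 2.1. The only random quantity is one coordinate of the initial residual.

- For $0<\rho<1$, the long steps form a Poisson process as $K\to\infty$, uniformly in the dimension and in the remaining convex constraint (Theorem 3.2). For consistent problems, the factor $K^2$ in the classical complexity bound becomes $K$ (Corollary 3.7).
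- With the rest of the problem fixed, the remaining coordinates of the iterates converge to a jump process (Theorem 3.8).
- For consistent linear systems, letting $K\to\infty$ and then $\varepsilon\to0$, the iteration count is asymptotic to
$$\frac{\sqrt\kappa\,\log(1/\varepsilon)}{2(1-\sqrt{1-\rho})}.$$
For inconsistent systems, the first $\varepsilon$-accurate iterate appears after order $K\log^2(1/\varepsilon)$ steps (Theorem 3.9).
- Both conclusions fail for every $\rho\in[1,2)$ (Theorem 3.10).

The proof follows families of curves, in the spirit of Dolgopyat's standard pairs [21]. Jump limits of deterministic fast–slow maps were obtained in [22] for skew products. Here the slow variable acts back on the fast one, and the fast map has critical points precisely where the long steps occur.

Section 2 gives definitions and lemmas, and Section 3 contains the main results. Section 4 gives examples, Section 5 treats least-squares training, and Section 6 concludes.

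## 2. Preliminaries

### 2.1. Important definitions

**Definition 2.1.** Problem (1.1) has *gap* $K\ge2$ if $C=H_1=\mathbb R\times E$ and $H_2=\mathbb R\times F$, where $E,F$ are separable Hilbert spaces, and
$$A(p,u)=(Kp,Bu),\qquad \|B\|\le1,\qquad Q=\{b\}\times Q_0,$$
with $Q_0$ nonempty, closed and convex. We write
$$R(u)=\operatorname{dist}(Bu,Q_0),\qquad v(u)=B^*(I-P_{Q_0})Bu,\qquad a(u)=\frac{\|v(u)\|}{R(u)}\quad (R(u)>0).$$

The iteration (1.2)–(1.3) is unchanged when $A$ and $Q$ are multiplied by the same constant. By the singular value decomposition, a linear system therefore has this form, with $K$ the ratio of its two largest singular values, whenever that ratio is finite and at least $2$.

**Definition 2.2.** Let $0<\rho<1$, let $\mathbb T=\mathbb R/\pi\mathbb Z$, and let $\mu$ be normalized length on $\mathbb T$. The *Boole map* $S:\mathbb T\to\mathbb T$ is given by
$$\tan S\phi=(1-\rho)\tan\phi-\frac{\rho}{\tan\phi}=\frac{\sin^2\phi-\rho}{\sin\phi\cos\phi}.$$
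The uniform law on an arc $I$ is denoted by $\mu_I$.

**Definition 2.3.** Let $\Pi$ be a Poisson process on $[0,\infty)\times\mathbb R$ with intensity $dt\,d\zeta/\pi$. For $\zeta\ne0$ put
$$w_\zeta(u)=\frac{\rho\,v(u)}{\zeta^2+a(u)^2},$$
with $w_\zeta=0$ on $\{R=0\}$. The process $U^M$ starts at $u_0$ and jumps from $u$ to $u-w_\zeta(u)$ at each point $(t,\zeta)\in\Pi$ with $|\zeta|\le M$.

### 2.2. Useful lemmas

In this subsection $0<\rho<1$.

**Lemma 2.4.** *The function $R$ is convex, $R$ and $v$ are $1$-Lipschitz, and $\|v\|\le R$. On $\{R>0\}$ we have $\nabla R=v/R$, and the local Lipschitz constants of $\nabla R$, $a^2$ and $\nabla\log R$ are at most $2/R$, $4a/R$ and $3/R^2$. For $\tau\ge0$,*
$$(1-\tau a(u)^2)R(u)\le R(u-\tau v(u))\le(1+\tau)R(u). \tag{2.1}$$
*The map $w_\zeta$ is $2\zeta^{-2}$-Lipschitz, and $\|w_\zeta\|\le\zeta^{-2}R$.*

*Proof.* We have $v=\nabla(R^2/2)$, and $I-P_{Q_0}$ is nonexpansive. The local bounds follow from the quotient rule. Convexity and the Lipschitz property of $R$ give (2.1). On $\{R>0\}$ the local Lipschitz constant of $w_\zeta$ is at most $\zeta^{-2}+4a^2/(\zeta^2+a^2)^2\le2\zeta^{-2}$. Since $w_\zeta$ is continuous and vanishes on the convex set $\{R=0\}$, this bound is global. □

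**Lemma 2.5.** *The map $S$ is analytic, has degree two and preserves $\mu$. It satisfies $S(0)=S(\pi/2)=\pi/2$ and $S'\ge\Lambda:=1/\max\{\rho,1-\rho\}>1$. There are $C_0>0$ and $\theta\in(0,1)$ such that, for all arcs $I$, Borel sets $V$ and $n\ge0$,*
$$|\mu(I\cap S^{-n}V)-\mu(I)\mu(V)|\le C_0\theta^n\mu(V). \tag{2.2}$$

*Proof.* With $z=\tan\phi$, differentiation gives
$$\frac1{S'(\phi)}=(1-\rho)\chi+\rho(1-\chi),\qquad \chi=\frac{(1-\rho)z^2}{(1-\rho)z^2+\rho}.$$
The two preimages of a point satisfy $z_1z_2=-\rho/(1-\rho)$, so $\chi_1+\chi_2=1$. The two values of $1/S'$ thus add up to one, which is the classical invariance of the Cauchy law [23]. For a smooth expanding circle map preserving $\mu$, the transfer operator satisfies $\|\mathcal P^nh-\int h\,d\mu\|_\infty\le\mathrm{const}\cdot\theta^n\|h\|_{BV}$ (see [24]). Taking $h=1_I$ gives (2.2). □

**Lemma 2.6.** *Let $R(u_0)>0$. Almost surely, $U^M$ converges locally uniformly as $M\to\infty$. The limit $U$ satisfies*
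$$U_t=u_0-\sum_{(s,\zeta)\in\Pi,\ s\le t}w_\zeta(U_{s-}), \tag{2.3}$$
*and $R(U_t)$ is bounded away from zero on bounded time intervals.*

*Proof.* The sum $V=\sum_{s\le t}\zeta^{-2}$ is almost surely finite. Lemma 2.4 gives $R(U^M)\le R(u_0)e^V$ on $[0,t]$. For $M'>M$ it also gives
$$\sup_{[0,t]}\|U^{M'}-U^M\|\le R(u_0)e^{3V}\sum_{s\le t,\ |\zeta|>M}\zeta^{-2}.$$
Hence the limit exists, and (2.3) follows by dominated convergence. By (2.1), $R(U)\ge R(u_0)\prod_{s\le t}\big(1-\rho/(1+\zeta^2)\big)>0$ on $[0,t]$. □

## 3. Main results: the algorithm and its convergence analysis

### 3.1. The algorithm

We consider a family of problems indexed by $K\to\infty$.

**Assumption A:**

(A1) The problem has gap $K$, and $\rho$ does not depend on $K$.

(A2) The starting point is $x_0=(p_0,u_0)$, where $u_0$ is deterministic and $R(u_0)>0$.

(A3) The ratio $(Kp_0-b)/R(u_0)$ has a probability density that does not depend on $K$.

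Unless stated otherwise, $E,F,B,Q_0$ and $u_0$ may vary with $K$. If they are fixed, (A3) holds, for example, when $p_0=0$ and $b$ has a fixed density.

**Algorithm 3.1** (Self-adaptive CQ algorithm with constant relaxation)

1. Choose $\rho\in(0,2)$ and $x_0$, and set $n=0$.
2. Compute $r_n=(I-P_Q)Ax_n$ and $\tau_n=\rho\|r_n\|^2/\|A^*r_n\|^2$, with $\tau_n=0$ if $A^*r_n=0$.
3. Compute $x_{n+1}=x_n-\tau_nA^*r_n$.
4. Replace $n$ by $n+1$ and return to step 2.

**Remark 3.1.** Write $x_n=(p_n,u_n)$, and define $\phi_n\in(-\pi/2,\pi/2)$ and $\zeta_n$ by
$$\tan\phi_n=\frac{Kp_n-b}{R(u_n)},\qquad \zeta_n=K\phi_n .$$
One step multiplies $Kp-b$ by $1-K^2\tau$. For $\phi\neq0$ it therefore reads
$$\tau=\frac{\rho}{K^2\sin^2\phi+a(u)^2\cos^2\phi}, \tag{3.1}$$
$$u^+=u-\tau v(u),\qquad \tan\phi^+=\frac{\sin^2\phi-\rho+\tau a(u)^2\cos^2\phi}{\sin\phi\cos\phi}\cdot\frac{R(u)}{R(u^+)}. \tag{3.2}$$
Since $\tau a^2\le\rho$, (2.1) shows that $R(u_n)$ stays positive when $\rho<1$. A typical step has size of order $K^{-2}$, and then $\phi^+$ is close to $S\phi$. The step is of order at least one when $\zeta=K\phi$ is bounded.

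### 3.2. Convergence analysis

#### 3.2.1. The law of the long steps

**Theorem 3.2.** *Let $0<\rho<1$ and let Assumption A hold. As $K\to\infty$, the point process $\Pi_K=\sum_{n\ge0}\delta_{(n/K,\,\zeta_n)}$ converges in distribution to $\Pi$ in the vague topology. Moreover, for every $t>0$,*
$$\lim_{M\to\infty}\limsup_{K\to\infty}\ \mathbb E\min\Big\{1,\sum_{n\le tK,\ |\zeta_n|>M}(K\sin\phi_n)^{-2}\Big\}=0. \tag{3.3}$$

The proof uses four lemmas. From now on $C$ and $c$ denote positive constants, which in this subsection depend only on $\rho$. We fix $M\ge M_0(\rho)$ and take $K\ge M^2$. A term $o(1)$ tends to zero as $K\to\infty$ with all named parameters fixed, uniformly in the problem and in the curves considered.

Let $D=\{|\phi|\le M/K\}\subset\mathbb T$. A *visit* is a time $n$ with $\phi_n\in D$. Put
$$\bar s=\max\{|\sin\phi|,\sin(M/K)\},\qquad \psi(\phi)=(K\bar s)^{-2}.$$
Then
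$$\psi\le \frac{C}{M^2},\qquad \psi|\sin\phi|\le\frac C{MK},\qquad \int\psi\,d\mu\le\frac C{MK}, \tag{3.4}$$
and $\psi$ varies by at most a constant factor on arcs of length $2M/K$. The *truncated map* is (3.2) with $\tau$ replaced by
$$\hat\tau=\frac\rho{K^2\bar s^2+a(u)^2\cos^2\phi}\le\psi .$$
It is defined on $\mathbb T\times\{R>0\}$ and agrees with the true map outside $D$.

Along a Lipschitz curve $(\phi,u)$, dots denote derivatives, which exist almost everywhere. We put
$$q=\frac{\|\dot u\|}{R(u)},\qquad \gamma=\frac q{K|\dot\phi|}.$$
A *flat curve* over an arc $I$ is the graph of a Lipschitz map $u:I\to\{R>0\}$ with $\gamma\le1/\log K$. A *uniform point* on it is one whose angle has law $\mu_I$.

**Lemma 3.3.** *Fix $\vartheta\in(1/\Lambda,1)$ depending only on $\rho$. If $M_0$ is large enough, the truncated map satisfies*
$$|\phi^+-S\phi|\le C\psi|\sin\phi\cos\phi|,\qquad \Big|\frac{\dot\phi^+}{\dot\phi}-S'(\phi)\Big|\le C\psi\,(1+K\gamma|\sin\phi|). \tag{3.5}$$
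*If $\gamma\le1$, or if $\gamma\le\sqrt K$ and $|\sin\phi|\ge1/2$, then*
$$\dot\phi^+/\dot\phi\ge1/\vartheta,\qquad \gamma^+\le\vartheta\gamma+\psi. \tag{3.6}$$
*For large $K$, the orbits of $S$ and of the truncated map satisfy*
$$|\phi_k|\le K^{-1/2}\ \Longrightarrow\ \phi_{k+j}\notin D\quad(1\le j\le c\log K). \tag{3.7}$$

*Proof.* Let $\mathcal A(\phi,\alpha,\beta)\in\mathbb T$ be the direction of the vector
$$\big(e^\beta\sin\phi\cos\phi,\ \sin^2\phi-\rho+\alpha\cos^2\phi\big).$$
For $|\alpha|\le\rho/2$ and $|\beta|\le1$ this vector is nonzero, so $\mathcal A$ is smooth. We have $\mathcal A(\phi,0,0)=S\phi$, and $\mathcal A=\pi/2$ whenever $\sin\phi\cos\phi=0$. Hence
$$|\partial_\alpha\mathcal A|+|\partial_\beta\mathcal A|\le C|\sin\phi\cos\phi|,\qquad |\partial_\phi\mathcal A-S'|\le C(|\alpha|+|\beta|).$$
Now $\phi^+=\mathcal A(\phi,\alpha,\beta)$ with $\alpha=\hat\tau a^2$ and $\beta=\log(R(u^+)/R(u))$. By (2.1), $|\alpha|+|\beta|\le3\psi$.

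Put $Y=q+|\dot\phi|/\bar s$. Lemma 2.4 gives $|\dot{\hat\tau}|\le C\psi Y$, and thus $|\dot\alpha|\le C\psi Y$ and $\|\dot u^+-\dot u\|\le C\psi YR(u)$. It also gives
$$|\dot\beta|=\big|\langle\nabla\log R(u^+)-\nabla\log R(u),\dot u\rangle+\langle\nabla\log R(u^+),\dot u^+-\dot u\rangle\big|\le C\psi Y.$$
The chain rule now yields (3.5).

In both cases of (3.6), the second error in (3.5) is at most $C/M$. Moreover $q^+\le(q+C\psi Y)/(1-\psi)$. Therefore
$$\frac{\dot\phi^+}{\dot\phi}\ge\Lambda-\frac CM,\qquad \gamma^+\le\frac{(1+C\psi)\gamma+C\psi/M}{\Lambda-C/M},$$
which proves (3.6). Finally, (3.5) gives $\operatorname{dist}(\phi^+,\pi/2)\le C\operatorname{dist}(\phi,\{0,\pi/2\})$, and the same bound holds for $S$. Iterating it proves (3.7). □

We enlarge $M_0$ so that $\vartheta+\psi\le1$. The condition $\gamma\le1$ is then preserved. Let $\mathcal E$ denote an exponential variable of rate $2M/\pi$. The next argument is that of Hirata, Saussol and Vaienti [25].

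**Lemma 3.4.** *Let $\nu^*(\phi)=\min\{n\ge0:S^n\phi\in D\}$ and fix $\eta>0$. Under $\mu_I$, the distribution function of $\nu^*/K$ converges uniformly to that of $\mathcal E$, uniformly over arcs with $|I|\ge\eta$.*

*Proof.* Put $m=\mu(D)=2M/(\pi K)$, $G_n=\{\nu^*\ge n\}$ and $g=\lceil\log^2K\rceil$. By invariance,
$$\mu(G_n)-\mu(G_{n+1})=\mu(D\cap S^{-1}G_n).$$
Let $G'_n$ be the set of points with no visit at the times $g,\dots,n$. Then $\mu(G_n')=\mu(G_n)+O(gm)$. By (3.7) and (2.2), replacing $S^{-1}G_n$ by $G'_n$ changes the right side by at most
$$\sum_{c\log K<k<g}m(m+C_0\theta^k)=o(m).$$
Also $\mu(D\cap G_n')=m\mu(G_n')+O(\theta^g)$ by (2.2). Hence $\mu(G_{n+1})=(1-m)\mu(G_n)+o(m)$ uniformly in $n$, and so $\mu(G_n)=(1-m)^n+o(1)$. In the same way,
$$\mu(I\cap G_{n+1})=\mu(I\cap G'_n)+O(gm)=\mu(I)\mu(G_n)+o(1).\qquad\square$$

The next lemma describes an orbit up to its first visit. Put $\Delta=M^{-2}\log M$.

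**Lemma 3.5.** *Fix $\eta>0$. Start from a uniform point on a flat curve over an arc $I$ with $|I|\ge\eta$, and let $\nu$ be the first visit. For large $K$ there are disjoint intervals $I_l\subset I$ with the following properties.*

*(a) On $I_l$ the time $\nu$ is constant, and the image of the curve over $I_l$ at that time is a flat curve over $D$.*

*(b) Let $d_l$ be the total variation distance between $\mu_D$ and the law of $\phi_\nu$ given $\phi_0\in I_l$. Then*
$$\mu_I\Big(I\setminus\bigcup_lI_l\Big)+\sum_l\mu_I(I_l)\,d_l\le C\Delta+o(1).$$

*(c) If $\Phi$ is Lipschitz and $|\Phi|\le1$, then $|\mathbb E\Phi(\nu/K)-\mathbb E\Phi(\mathcal E)|\le C\Delta+o(1)$. Here $\Phi(\infty)=0$, and $o(1)$ depends on $\Phi$ only through its Lipschitz constant.*

*(d) $\mathbb E\min\{1,\sum_{n<\nu}\psi(\phi_n)\}\le C\Delta+o(1)$.*

*Proof.* The true and truncated orbits agree up to time $\nu$, so we use the truncated one. Parametrize by $\phi_0$, and put
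$$N=\Big\lceil\frac{\pi K\log M}M\Big\rceil,\qquad \Sigma_n=\sum_{k<n}\psi(\phi_k),\qquad \Sigma^*=\sum_{k<N}\psi\circ S^k .$$
By (3.6), each $\phi_n$ is increasing in $\phi_0$, and $\sum_{k<n}\gamma_k\le C(\gamma_0+\Sigma_n)$. By (3.4) and (3.5),
$$\Big|\log\dot\phi_n-\sum_{k<n}\log S'(\phi_k)\Big|\le C\Sigma_n+\frac C{\log K}. \tag{3.8}$$

*Step 1: comparison with an orbit of $S$.* Lift $S$ to a diffeomorphism of $\mathbb R$. Lift the $\phi_n$ so that the first inequality in (3.5) holds in $\mathbb R$. Define $\Psi=S^{-N}\phi_N$ and $e_n=|\phi_n-S^n\Psi|$. Then $e_N=0$ and
$$e_n\le\Lambda^{-1}\big(e_{n+1}+C\psi(\phi_n)|\sin\phi_n|\big).$$
Consequently
$$\max_{n\le N}e_n\le\frac{C_1}{MK},\qquad \sum_{n\le N}e_n\le C\Sigma_N,\qquad \Sigma_N\le C\Sigma^*(\Psi). \tag{3.9}$$
Together with (3.8), this gives $\log\dot\Psi\le C\Sigma^*(\Psi)+o(1)$. The law of $\Psi$ thus has density at least $(1-C\Sigma^*-o(1))/|I|$ on $\Psi(I)$. The endpoints of $\Psi(I)$ are within $O(1/K)$ of those of $I$.

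By (2.2), every $h\ge0$ satisfies
$$\sum_{n\le N}\int h\circ S^n\,d\mu_I\le(N+C/\eta)\int h\,d\mu. \tag{3.10}$$
In particular $\int\Sigma^*d\mu_I\le C\Delta+o(1)$. It follows that
$$d_{TV}(\operatorname{law}\Psi,\mu_I)\le C\Delta+o(1),\qquad \mathbb E\min\{1,\Sigma_N\}\le C\Delta+o(1). \tag{3.11}$$

*Step 2: the time of the visit.* Let $\mathcal B$ be the event that $\nu^*(\Psi)>N$, or that $S^n\Psi$ lies within $2C_1/(MK)$ of $\partial D$ for some $n\le N$. Lemma 3.4, (3.10) and (3.11) give $\mathbb P(\mathcal B)\le C\Delta+o(1)$. Outside $\mathcal B$, (3.9) shows that $\nu=\nu^*(\Psi)\le N$. Together with (3.11) and Lemma 3.4, this proves (c) and (d).

*Step 3: the intervals.* Take a starting point outside $\mathcal B$, let $n$ be its first visit, and let $I'$ be its connected component in $\{\phi_n\in D\}$. For $k\le n$, the arc $\phi_k(I')$ has length at most $2M\vartheta^{n-k}/K$. There are two cases.

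- If $1\le n-k\le c\log K$, this arc misses $\{|\phi|\le K^{-1/2}\}\supseteq D$ by (3.7).
- If $n-k>c\log K$, it has length $o(1/K)$ and contains a point at distance at least $C_1/(MK)$ from $D$.

Hence $\nu=n$ throughout $I'$, and distinct intervals $I'$ are disjoint. At most two of them contain an endpoint of $I$, and these have total length $O(M/K)$. The others are mapped onto $D$, and we take them as the $I_l$.

On $I_l$ we have $\psi(\phi_k)\le C/K$ for $1\le n-k\le c\log K$. For $n\ge1$, (3.6) then gives $\gamma_n\le\vartheta/\log K+CK^{-c}\le1/\log K$. For $n=0$, flatness is the hypothesis. This proves (a).

On $I_l$, the sum $\sum_{k<n}\log S'(\phi_k)$ oscillates by $O(M/K)$, and $\Sigma_n$ varies by at most a constant factor. By (3.8), $d_l\le C\min\{1,\Sigma_N\}+o(1)$ at every point of $I_l$. Integrating and using (3.11) proves (b). □

A long step moves $u$ by a macroscopic amount and can fold the curve. The convexity of $R$ prevents the folds from carrying much mass.

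**Lemma 3.6.** *For every $\varepsilon>0$ there is $\eta>0$ such that the following holds for large $K$. Take any flat curve over $D$, parametrized by $\zeta\in[-M,M]$, and apply the true map. There are disjoint intervals $J$ of length at most $\varepsilon$, covering all but a fraction $\varepsilon$ of $[-M,M]$, and integers $n_J=O(\log K)$, such that:*

*(a) on $J$ we have $|\sin\phi_n|\ge1/2$ for $1\le n\le n_J$;*

*(b) the image of $J$ at time $n_J$ is a flat curve over an arc of length at least $\eta$;*

*(c) the image of the uniform law on $J$ is within $\varepsilon$ of the uniform law on that curve, in total variation.*

*Proof.* Fix a small $\varepsilon_1>0$ and discard $\{|\zeta|<\varepsilon_1\}$. Constants $c',C'$ may depend on $\rho,M,\varepsilon_1$. Let $\bar u$ be the value of $u$ at $\zeta=0$, with corresponding values $\bar R,\bar v,\bar a$. Put
$$\bar\tau(\zeta)=\frac\rho{\zeta^2+\bar a^2},\qquad h(\tau)=\frac{R(\bar u-\tau\bar v)}{\bar R},\qquad k(\tau)=\sqrt{\rho\tau-\bar a^2\tau^2}.$$
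Then $k(\bar\tau)=|\zeta|\bar\tau$. By Lemma 2.4, on the relevant range,
$$1-\rho\le h\le1+\tau,\qquad |h'|\le1,\qquad 0\le h''\le2/(1-\rho).$$

By flatness and Lemma 2.4, the functions
$$\tau-\bar\tau,\qquad (u_1-\bar u+\bar\tau\bar v)/\bar R,\qquad R(u_1)/R(u)-h(\bar\tau)$$
and their $\zeta$-derivatives are $o(1)$. Since $\rho-\bar a^2\bar\tau=\zeta^2\bar\tau$, formula (3.2) gives, again together with first derivatives,
$$K(\phi_1-\pi/2)=\Omega(\zeta)+o(1),\qquad \Omega=\operatorname{sgn}(\zeta)\,\frac{h(\bar\tau)}{k(\bar\tau)} .$$
Here $c'\le|\Omega|\le C'$, and $\Omega'$ is bounded by $C'$ and $C'$-Lipschitz.

We have $|\Omega'|=|W(\bar\tau)|\,|\bar\tau'|/k^2$, where $W=h'k-hk'$. Direct differentiation gives $k''=-\rho^2/(4k^3)$. Therefore
$$W'=h''k-hk''\ge\frac{(1-\rho)\rho^2}{4k^3}\ge c'.$$
Since $|\bar\tau'|\ge c'$, removing one interval of length $\varepsilon_1$ on each side of zero leaves $|\Omega'|\ge c'$.

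Cut what remains into intervals $J$ of a common length $c'\le\varepsilon_1$, so small that $|\dot\phi_1|$ varies by a factor of at most $1+\varepsilon_1$ on each. Including remainders, the discarded length is at most $8\varepsilon_1$.

Let $\varrho_n=\max_J\operatorname{dist}(\phi_n,\pi/2)$. At time one,
$$|\phi_1(J)|\ge c'/K,\qquad c'/K\le\varrho_1\le C'/K,\qquad \gamma_1\le C'.$$
Let $n_J$ be the first $n\ge1$ with $\varrho_n\ge\varepsilon_1$. Since $S'(\pi/2)=1/(1-\rho)$, Lemma 3.3 shows that, for $1\le n<n_J$, both $\varrho_{n+1}/\varrho_n$ and $\dot\phi_{n+1}/\dot\phi_n$ equal
$$\frac1{1-\rho}+O(\varrho_n+K^{-1/2}),$$
with constants depending only on $\rho$.

For small $\varepsilon_1$, the sequence $\varrho_n$ thus grows geometrically. Hence $n_J$ is of order $\log K$, and $\sum_{n=1}^{n_J}\varrho_n\le C\varepsilon_1$. This proves (a), and it shows that on $J$
$$\frac{\dot\phi_{n_J}}{\dot\phi_1}=\frac{\varrho_{n_J}}{\varrho_1}\exp\big(O(\varepsilon_1)+o(1)\big).$$
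The image arc therefore has length at least $c'$, and the image density varies by a factor $1+O(\varepsilon_1)$. Finally, (3.6) gives $\gamma_{n_J}\le C'\vartheta^{n_J-1}+CK^{-2}\le1/\log K$. Taking $\varepsilon_1$ small enough proves the lemma. □

*Proof of Theorem 3.2.* Let $\nu_1<\nu_2<\cdots$ be the visits, and put $\nu_0=0$, $t_i=(\nu_i-\nu_{i-1})/K$ and $z_i=\zeta_{\nu_i}$. Let $\mathcal E_i$ be copies of $\mathcal E$, and let $Z_i$ be uniform on $[-M,M]$, all independent.

We claim that, for every $j$ and every Lipschitz $\Phi$ with $|\Phi|\le1$,
$$\big|\mathbb E\Phi(t_1,z_1,\dots,t_j,z_j)-\mathbb E\Phi(\mathcal E_1,Z_1,\dots,\mathcal E_j,Z_j)\big|\le Cj\Delta+o(1), \tag{3.12}$$
where the first $\Phi$ is read as zero if $\nu_j=\infty$. The starting point is uniform on a flat curve over an arc of length at least $\eta$, for any fixed $\eta>0$. The estimate is uniform over functions with a given Lipschitz constant.

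We use induction on $j$, the case $j=0$ being trivial. Fix $\varepsilon>0$ and make the following replacements in order.

1. Condition on $I_l$, which fixes $t_1$. By Lemma 3.5(a),(b), the state at time $\nu_1$ may be replaced by a uniform point on a flat curve over $D$. The total error is $C\Delta+o(1)$.
2. Condition on the interval $J$ of Lemma 3.6. Replace $z_1$ by the midpoint of $J$, and replace the state $n_J$ steps later by a uniform point on the image curve. Since $n_J/K=o(1)$, the error is $O(\varepsilon)+o(1)$.
3. Apply the induction hypothesis to $(t_2,\dots,z_j)$, with error $C(j-1)\Delta+o(1)$.
4. Replace the midpoint by $Z_1$, with error $O(\varepsilon)$. Then replace $t_1$ by $\mathcal E_1$, using Lemma 3.5(c).

Letting $K\to\infty$ and then $\varepsilon\to0$ proves (3.12). The same induction, with Lemmas 3.5(d) and 3.6(a) and the subadditivity of $\min\{1,\cdot\}$, gives
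$$\mathbb E\min\Big\{1,\sum_{n<\nu_j,\ \phi_n\notin D}\psi(\phi_n)\Big\}\le Cj\Delta+o(1). \tag{3.13}$$

Under Assumption A, $u_0$ is constant along the initial curve, and the density of $\phi_0$ can be approximated in $L^1$ by step functions. So (3.12) and (3.13) hold for the actual starting point.

Fix $t>0$ and take $j=\lceil Mt\rceil$. As $M\to\infty$ we have $j\Delta\to0$, and $\mathcal E_1+\dots+\mathcal E_j\to\pi t/2>t$ in probability. By (3.12),
$$\lim_{M\to\infty}\liminf_{K\to\infty}\mathbb P(tK<\nu_j<\infty)=1.$$
Thus (3.13) implies (3.3).

Finally, let $h\ge0$ be Lipschitz with compact support in $[0,t]\times\mathbb R$. Apply (3.12) to
$$\Phi=\exp\Big(-\sum_{i\le j}h(t_1+\dots+t_i,z_i)\Big)$$
and let $M\to\infty$. We obtain $\mathbb Ee^{-\Pi_K(h)}\to\mathbb Ee^{-\Pi(h)}$, which proves the theorem. □

**Corollary 3.7.** *Let $0<\rho<1$, let Assumption A hold, and suppose that $\Gamma=A^{-1}Q\neq\emptyset$. For every $t>0$,*
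$$\liminf_{K\to\infty}\ \mathbb P\Big(\min_{n<tK}\operatorname{dist}(Ax_n,Q)^2\le\frac{2\operatorname{dist}(x_0,\Gamma)^2}{\rho\,t}\Big)\ge1-\frac2t .$$

*Proof.* For $x^*\in\Gam$ we have $\langle r_n,Ax_n-Ax^*\rangle\ge\|r_n\|^2$. Hence
$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-(2-\rho)\tau_n\|r_n\|^2 .$$
It therefore suffices that $\sum_{n<tK}\tau_n>\rho t/2$. By (3.1), $\tau_n\ge\rho/(1+\zeta_n^2)$. The sum of $1/(1+\zeta^2)$ over the points of $\Pi$ before time $t$ has mean $t$ and variance $t/2$. This sum is lower semicontinuous in the vague topology, so Theorem 3.2 and Chebyshev's inequality finish the proof. □

The usual estimate $\tau_n\ge\rho/\|A\|^2$ needs order $tK^2$ iterations to give the same guarantee.

#### 3.2.2. The scaling limit

Let $\delta=\inf R$ and $e(u)=(R(u)^2-\delta^2)^{1/2}$. Define
$$N_\varepsilon=\min\{n:\operatorname{dist}(Ax_n,Q)^2\le\delta^2+\varepsilon^2\},\qquad T_\varepsilon=\inf\{t:e(U_t)<\varepsilon\}.$$

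**Theorem 3.8.** *Let $0<\rho<1$, let Assumption A hold, and let $E,F,B,Q_0,u_0$ be independent of $K$. Then $(\Pi_K,u_{\lfloor K\cdot\rfloor})$ converges in distribution to $(\Pi,U)$, with the Skorokhod topology on each $[0,t]$. Moreover, for $t,\varepsilon>0$,*
$$\mathbb P(T_\varepsilon<t)\le\liminf_{K\to\infty}\mathbb P(N_\varepsilon\le tK)\le\limsup_{K\to\infty}\mathbb P(N_\varepsilon\le tK)\le\mathbb P(T_{2\varepsilon}\le t). \tag{3.14}$$

*Proof.* Starting from $u_0$, define $u^M_{n+1}=u_n^M-w_{\zeta_n}(u^M_n)$ at visits, and $u^M_{n+1}=u^M_n$ otherwise. By Theorem 3.2 and the continuous mapping theorem, $(\Pi_K,u^M_{\lfloor K\cdot\rfloor})$ converges in distribution to $(\Pi,U^M)$.

The sums $V_K=\sum_{n\le tK}(K\sin\phi_n)^{-2}$ are bounded in probability as $K\to\infty$, again by Theorem 3.2. At a visit, $\tau_n$ equals $\rho/(\zeta_n^2+a(u_n)^2)$ times $1+O(M^2/K^2)$. Lemma 2.4 and the discrete Gronwall inequality give
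$$\max_{n\le tK}\|u_n-u_n^M\|\le R(u_0)e^{3V_K}\Big(\sum_{n\le tK,\ |\zeta_n|>M}(K\sin\phi_n)^{-2}+\frac{CM^2V_K}{K^2}\Big).$$
By (3.3), this tends to zero in probability when $K\to\infty$ and then $M\to\infty$. Lemma 2.6 now gives the asserted convergence.

We have
$$\operatorname{dist}(Ax_n,Q)^2-\delta^2=R(u_n)^2\tan^2\phi_n+e(u_n)^2 .$$
So $N_\varepsilon\le tK$ implies $\inf_{s\le t}e(u_{\lfloor Ks\rfloor})\le\varepsilon$. This is a closed condition, which proves the last inequality in (3.14).

For the first inequality, use Skorokhod's representation to make the convergence almost sure. If $T_\varepsilon<t$, right continuity gives an open interval in $(0,t)$ on which $\sup e(U_s)<\varepsilon$. This interval almost surely contains the time $s$ of a point of $\Pi$. There are then indices $n_K$ with $n_K/K\to s$ and $\zeta_{n_K}$ bounded. At these indices $\phi_{n_K}\to0$, $R(u_{n_K})$ is bounded, and $\limsup e(u_{n_K})<\varepsilon$. Hence $N_\varepsilon\le tK$ for large $K$. □

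#### 3.2.3. Linear systems with $0<\rho<1$

Let $E,F$ be finite-dimensional and $Q_0=\{b_0\}$. Decompose $Bu_0-b_0$ along the eigenspaces of $BB^*$. Let
$$0<\sigma_1<\dots<\sigma_d\le1$$
be the nonzero singular values whose components do not vanish, and assume that $d\ge1$. The component in $\ker B^*$ has norm $\delta$. Put $\kappa=K^2/\sigma_1^2$. This is the condition number of $AA^*$ on the part of its range that is present in the initial residual.

**Theorem 3.9.** *In this setting, assume the hypotheses of Theorem 3.8.*

*(i) If $\delta=0$, then for every $\eta>0$,*
$$\lim_{\varepsilon\to0}\limsup_{K\to\infty}\ \mathbb P\Big(\Big|\frac{2(1-\sqrt{1-\rho})\,N_\varepsilon}{\sqrt\kappa\,\log(1/\varepsilon)}-1\Big|>\eta\Big)=0 .$$

*(ii) If $\delta>0$, then*
$$\lim_{\Theta\to\infty}\limsup_{\varepsilon\to0}\limsup_{K\to\infty}\ \mathbb P\Big(\frac{N_\varepsilon}{K\log^2(1/\varepsilon)}\notin[\Theta^{-1},\Theta]\Big)=0 .$$

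*Proof.* Constants may now depend on $B,b_0,u_0$ and $\rho$. Let $e^{\ell_i(t)}$ be the norm of the $\sigma_i$-component of $BU_t-b_0$. Then
$$e(U_t)^2=\sum_ie^{2\ell_i(t)},\qquad a_t^2:=a(U_t)^2=\frac{\sum_i\sigma_i^2e^{2\ell_i(t)}}{\delta^2+\sum_ie^{2\ell_i(t)}} .$$
By (2.3), $\ell_i(t)-\ell_i(0)$ is the sum, over the points $(s,\zeta)\in\Pi$ with $s\le t$, of
$$j_i(\zeta,a_{s-}),\qquad j_i(\zeta,a)=\log\frac{|\zeta^2+a^2-\rho\sigma_i^2|}{\zeta^2+a^2}.$$
The integrals of $|j_i|$ and $j_i^2$ over $\zeta$ are bounded uniformly for $a\in[0,1]$. Also,
$$\int_{\mathbb R}\log|1+x/\zeta^2|\,d\zeta=2\pi\sqrt{x_+}\qquad(x\in\mathbb R).$$
Compensating the jumps therefore gives
$$\ell_i(t)=\ell_i(0)-\int_0^tD_i(a_s)\,ds+m_i(t),\qquad D_i(a)=2\Big(a-\sqrt{(a^2-\rho\sigma_i^2)_+}\Big), \tag{3.15}$$
where $m_i$ is a square-integrable martingale with $\langle m_i\rangle_t\le Ct$. In particular $m_i(t)/t\to0$ almost surely.

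(i) Here $a_t\in[\sigma_1,1]$. For $i\ge2$, the continuous function $D_i-D_1$ is strictly positive on this interval. By (3.15), $\ell_i-\ell_1\to-\infty$, and so $a_t\to\sigma_1$. A second use of (3.15) gives, almost surely,
$$\frac1t\log e(U_t)\to-D_1(\sigma_1)=-2\sigma_1(1-\sqrt{1-\rho}).$$
By Lemma 2.6, $e(U_t)$ is bounded away from zero on bounded intervals. Hence $T_\varepsilon/\log(1/\varepsilon)\to1/D_1(\sigma_1)$ almost surely, and (3.14) proves (i).

(ii) For $a\in[0,1]$ we have $\rho\sigma_1^2a\le D_i(a)\le2a$. Fix $t\ge2$, and put $m^*=\max_i\sup_{s\le t}|m_i(s)|$. Doob's inequality gives $\mathbb Em^*\le C\sqrt t$.

If $s\le t$ and $\ell_i(s)\ge-\log t$ for some $i$, then (3.15) gives
$$\int_0^sa_{s'}\,ds'\le C(m^*+\log t).$$
After the supremum of such times, or on all of $[0,t]$ if there are none, we have $a_s\le\sqrt d/(\delta t)$. Consequently
$$\mathbb E\int_0^ta_s\,ds\le C\sqrt t,\qquad \mathbb E\sup_{s\le t}|\ell_i(s)|\le C\sqrt t. \tag{3.16}$$
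Put $L=\log(1/\varepsilon)\ge1$. If $T_\varepsilon\le t$, then $\ell_1(T_\varepsilon)\le-L$. Thus
$$\mathbb P(T_\varepsilon\le t)\le C\sqrt t/L. \tag{3.17}$$

For the opposite bound put $L'=L+\log d$. At each time before $T_\varepsilon$, some $\ell_i$ is at least $-L'$. When $\ell_i>0$ we have $a\ge\sigma_1/\sqrt{1+\delta^2}$. By (3.16), the expected time that $\ell_i$ spends above zero during $[0,t]$ is at most $C\sqrt t$.

Let $\varphi$ be the convex $C^1$ function that vanishes on $[0,\infty)$ and has $\varphi''=1_{[-L'-1,0]}$. Then $\varphi'\le0$ and $0\le\varphi(x)\le(L'+1)|x|$. The drift of $\varphi(\ell_i)$ is
$$-\varphi'(\ell_i)D_i(a)+\frac1\pi\int\big[\varphi(\ell_i+j_i)-\varphi(\ell_i)-\varphi'(\ell_i)j_i\big]\,d\zeta\ \ge\ c\,1_{[-L',0]}(\ell_i).$$
Indeed, both terms are nonnegative, and $j_i\in[-1,-\rho\sigma_1^2/10]$ when $2\le|\zeta|\le3$.

By (3.16), the expected time that $\ell_i$ spends in $[-L',0]$ during $[0,t]$ is therefore at most $CL\sqrt t$. Summing over $i$ gives
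$$\mathbb P(T_\varepsilon\ge t)\le CL/\sqrt t. \tag{3.18}$$
Now (3.17), (3.18) and (3.14) prove (ii). □

#### 3.2.4. Linear systems with $1\le\rho<2$

The next result is deterministic. Its proof extends Akaike's monotonicity of the variance [8] to over-relaxation.

**Theorem 3.10.** *Consider a linear system as in Section 3.2.3, with $1\le\rho<2$ and $s_0:=|\sin2\phi_0|>0$. Then*
$$\tau_n\le\frac{16}{K^2s_0^2}\qquad\text{for all }n.$$
*Let $\varepsilon_0$ be the norm of the $\sigma_1$-component of the initial residual. If $\kappa s_0^2\ge32$, then*
$$N_\varepsilon\ge\frac{\kappa s_0^2}{32}\log\frac{\varepsilon_0}\varepsilon .$$
*If $\delta>0$, then $N_\varepsilon=\infty$ for every $\varepsilon<\delta s_0/4$.*

*Proof.* Let $\pi_n$ be the spectral measure of $AA^*$ for the unit vector $r_n/\|r_n\|$. Define
$$\mathcal D_n=\min_{s\in\mathbb R}\Big\{\int(\lambda-s)^2d\pi_n(\lambda)+(\rho-1)s^2\Big\}.$$
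The minimizer is $s_n=\rho^{-1}\int\lambda\,d\pi_n=1/\tau_n$; within this proof $s_n$ denotes this minimizer, and we write $\varsigma=|\sin2\phi_0|$ for the constant in the statement.

Put $X=\lambda-s_n$ and $V=\int X^2d\pi_n$. Then $\int X\,d\pi_n=(\rho-1)s_n$. If $\mathcal D_n>0$, then $V>0$ and $d\pi_{n+1}=X^2d\pi_n/V$. For every real $h$, the Cauchy–Schwarz inequality gives
$$\int(\lambda-s_n-h)^2d\pi_{n+1}\ge\frac1V\Big(\int X(X-h)\,d\pi_n\Big)^2\ge V-2h(\rho-1)s_n .$$
Adding $(\rho-1)(s_n+h)^2$ produces at least $\mathcal D_n+(\rho-1)h^2$. Hence $\mathcal D_{n+1}\ge\mathcal D_n$.

The measure $\pi_0$ has mass $\sin^2\phi_0$ at $K^2$, and its remaining mass lies in $[0,1]$. So $\mathcal D_0\ge(K^2-1)^2\varsigma^2/4$. On the other hand,
$$\mathcal D_n\le\int\lambda^2d\pi_n\le K^2\rho/\tau_n .$$
Since $K\ge2$, the bound on $\tau_n$ follows.

Each step multiplies the $\sigma_1$-component by at least $1-16/(\kappa\varsigma^2)$. When $\kappa\varsigma^2\ge32$, this is at least $\exp(-32/(\kappa\varsigma^2))$, which gives the lower bound on $N_\varepsilon$. Finally, if $\delta>0$,
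$$\frac{K^2\varsigma^2}{16}\le\frac\rho{\tau_n}=\frac{\|A^*r_n\|^2}{\|r_n\|^2}\le\frac{K^2(\|r_n\|^2-\delta^2)}{\delta^2},$$
which proves the last assertion. □

## 4. Examples

**Example 4.1.** The random start cannot be dropped. Let $A=\operatorname{diag}(K,1)$, $Q=\{0\}$ and $2/(K^2+1)<\rho<1$. Choose $\phi_0$ such that
$$K^2\sin^2\phi_0+\cos^2\phi_0=\rho(K^2+1)/2 .$$
Then $\tau_n=2/(K^2+1)$ for all $n$, and every step multiplies the residual norm by $(\kappa-1)/(\kappa+1)$. This orbit needs order $\kappa\log(1/\varepsilon)$ iterations. By Theorem 3.9(i), such behaviour is exceptional.

**Example 4.2.** Let $\mathsf M$ be a positive definite matrix. Relaxed steepest descent for $\mathsf Mz=t$ is
$$z_{n+1}=z_n-\rho\frac{\|r_n\|^2}{\langle\mathsf Mr_n,r_n\rangle}r_n,\qquad r_n=\mathsf Mz_n-t .$$
The substitution $A=\mathsf M^{1/2}$, $x_n=Az_n$ turns this into Algorithm 3.1. Under their hypotheses, Theorems 3.9(i) and 3.10 therefore apply, with $\kappa$ the condition number of $\mathsf M$ for a generic right-hand side. The limit of $N_\varepsilon/(\sqrt\kappa\log(1/\varepsilon))$, evaluated from the formula, is as follows.

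| $\rho$ | $1/2$ (Polyak) | $3/4$ | $0.9$ | $0.95$ | $\rho\uparrow1$ | $1\le\rho<2$ |
|---|---|---|---|---|---|---|
| limit | $1.707$ | $1$ | $0.731$ | $0.644$ | $1/2$ | $\infty$ |

The Chebyshev method, which is given both ends of the spectrum, has constant $1/2$. For large gaps, this accounts for the observation in [9, 11] that a factor slightly below one works very well, while the factor one does not.

## 5. Application to least-squares training

An extreme learning machine [26] computes its output weights by minimizing $\|\mathcal Hx-\mathcal T\|$, where $\mathcal H$ is the hidden-layer matrix and $\mathcal T$ is the target vector. This corresponds to (1.1) with $A=\mathcal H$ and $Q=\{\mathcal T\}$. With more samples than hidden nodes, one generally has $\delta>0$.

**Corollary 5.1.** *Consider a family of linear systems as in Section 3.2.3 satisfying Assumption A, with $B,b_0,u_0$ fixed. Run (1.4) with $f=g=0$, $\omega_0=x_0$, and the step (1.3) evaluated at $y_n$ with a constant factor $\hat\rho\in[1,2)$. Measure accuracy along $\{y_n\}$.*

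*(i) If $\beta_n\equiv0$, Theorem 3.10 applies with $\rho=\hat\rho$. In particular, when $\delta>0$, the training error almost surely stays bounded away from its minimum.*

*(ii) If $\beta_n\equiv1/2$, Theorem 3.9 applies with $\rho=\hat\rho/2$. In particular, for each fixed $\varepsilon>0$, the squared training error comes within $\varepsilon^2$ of its minimum after a number $N_\varepsilon$ of steps such that $N_\varepsilon/K$ is bounded in probability as $K\to\infty$.*

*Proof.* If $\beta_n\equiv0$, then $y_n=x_n$, and $\sin2\phi_0\ne0$ almost surely. If $\beta_n\equiv1/2$, then $\omega_{n+1}=y_n$, and so
$$y_{n+1}=y_n-\tfrac12\tau_nA^*(I-P_Q)Ay_n .$$
The last assertion follows from (3.14), because the proof of Theorem 3.9 shows that $T_\varepsilon$ is almost surely finite. □

In this regime the Mann step of [6, 7] thus reduces the iteration count on consistent systems from at least order $\kappa$ to order $\sqrt\kappa$. The inertial parameter $(1-2\beta_n)/\beta_n$ of [7] is zero in case (ii), so the gain comes entirely from the step sizes. For inconsistent systems the conclusion concerns the best iterate, which is identified from the computed training errors. It does not assert convergence of the whole sequence.

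## 6. Conclusions

Under a large singular-value gap, the self-adaptive CQ step has a sharp transition at $\rho=1$. Below this value, the dominant residual follows a perturbed Boole map, whose rare passages near zero produce a Poisson stream of long steps. On linear systems these steps give the square-root iteration count with an explicit constant, and they bring the method arbitrarily close to the least-squares optimum of an inconsistent problem. At and above $\rho=1$, a monotone quantity prevents long steps.

The positive results are asymptotic and do not say how large $K$ must be. They describe this particular iteration; conjugate gradients can exploit an isolated singular value more effectively. Spectra without a gap, constraints $C\ne H_1$, nonzero operators $f$ and $g$, and the other averaging parameters in (1.4) remain open.
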